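\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{natbib}
\setcitestyle{open={(},close={)}}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}^*}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf One Permutation + $m$ Random Projections:\\ The Exact Cost of Normalizing a Sparse Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent OPORP~\citep{li2023oporp} estimates the cosine $\rho$ of two vectors by the cosine of their $k$-dimensional count-sketches. Its main claim is that this \textbf{normalization} replaces the factor $1+\rho^2$ in the variance by $(1-\rho^2)^2$, as it does for dense Gaussian projections. We determine how much of this gain a sparse sketch can guarantee.

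\vspace{0.1in}

\noindent Consider all random $k\times D$ matrices with at most $m$ nonzeros per column. Let $\Lambda_m$ be the best constant for which the mean square error can be kept below $\Lambda_m(1-\rho^2)^2/k$ on every pair of vectors. We prove that, as $k\to\infty$ and $D/k\to\infty$,
\[
\Lambda_m\ \longrightarrow\ \begin{cases}
\dfrac{m^2(m^2+1)}{(m^2-1)^2} & \text{if } m\ge5 \text{ or } D\le\lfloor k/m\rfloor^m,\\[10pt]
\infty & \text{if } m\le 4 \text{ and } D>m\binom km .
\end{cases}
\]
\begin{itemize}
\item With one nonzero per column, normalization gives no worst-case gain. For each fixed $0<\rho<1$, every such sketch has error at least $(1+\rho^2-o(1))/k$ on some pair. In particular, the variance formula of OPORP is false without an assumption on the data.
\item If $D$ is unrestricted, \textbf{five nonzeros per column} are necessary and sufficient for the rate $(1-\rho^2)^2/k$. The optimal constant with five is $325/288$. Two nonzeros suffice up to $D\approx k^2/4$, with optimal constant $20/9$.
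\item The optimal sketch applies one permutation, arranges the coordinates in a grid, and bins along $m$ axes. Its entries are slightly perturbed signs. Pure signs cannot attain the rate at any sparsity.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Let $u,v\in\R^D$ be nonzero vectors and let $S\in\R^{k\times D}$ be a random matrix, drawn independently of them. The cosine and its \emph{normalized estimator} are
\[
\rho=\frac{\langle u,v\rangle}{\|u\|\|v\|},\hspace{0.5in}
\hat\rho=\frac{\langle Su,Sv\rangle}{\|Su\|\|Sv\|},
\]
with $\hat\rho=0$ if $Su$ or $Sv$ vanishes. A retrieval system computes $\hat\rho$ whenever it stores compressed embeddings as unit vectors. Both quantities are scale invariant, so we take $\|u\|=\|v\|=1$ throughout.

For Gaussian $S$, the variance of $\hat\rho$ is asymptotically $(1-\rho^2)^2/k$~\citep{anderson2003}, while that of $\langle Su,Sv\rangle$ is $(1+\rho^2)/k$. The gain is largest for very similar pairs, which are the pairs that retrieval needs to rank. We ask whether a sparse matrix can offer the same guarantee.

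\subsection{Count-Sketch and OPORP}

Count-sketch~\citep{charikar2004,weinberger2009} multiplies each coordinate by a random sign and adds it to one of $k$ bins. The bins are chosen independently (variable-length binning). OPORP~\citep{li2023oporp} instead permutes the coordinates and cuts them into bins of equal size (fixed-length binning). Two given coordinates share a bin with probability $q=\frac1k$ in the first scheme and $q=\frac1k\frac{D-k}{D-1}$ in the second. For random signs, Theorem~4 of~\citet{li2023oporp} states that
\begin{equation}\label{eq:claim}
Var(\hat\rho)=q\left[(1-\rho^2)^2-2A+O(1/k)\right],\hspace{0.3in}
A=\sum_{i=1}^D\Big(u_iv_i-\frac\rho2(u_i^2+v_i^2)\Big)^2 .
\end{equation}
Their proof computes the variance of the linear part of $\hat\rho$, and their simulations on Gaussian data agree with it. The Taylor remainder, however, is bounded only in probability. A collision of two large coordinates has probability of order $1/k$ and causes an error of order one. It therefore contributes to the leading term, and the linear approximation does not describe it.

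\subsection{Sparse Random Projections}

Concatenating $m$ count-sketches gives the block construction of~\citet{kane2014}. With $O(\varepsilon^{-1}\log(1/\delta))$ nonzeros per column, it preserves a norm to within $\varepsilon$ with probability $1-\delta$. Sparsity lower bounds for such embeddings were proved by~\citet{nelson2013}. \citet{freksen2018} and~\citet{jagadeesan2019} determined how these guarantees depend on the largest coordinate of the data. Recent work treats the same matrices as subspace embeddings and injections~\citep{heidary2026,beretta2026}. For Gaussian matrices, \citet{tadic2024} compare the errors of cosines and inner products.

A guarantee with failure probability $\delta$ leaves an additive term of order $\delta$ in the mean square error. That term dominates $(1-\rho^2)^2/k$ as $\rho\to1$, so these results do not answer our question. Closer in spirit is the work of~\citet{larsen2021}, who showed that the median of three count-sketches has a better variance bound than a single one. To our knowledge, neither the sparsity needed by the normalized estimator nor its optimal constant was known.

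\subsection{The Variance Formula versus the Worst Case}

Call $S$ \emph{$m$-sparse} if each column always has at most $m$ nonzero entries. We assume nothing else about its distribution. Define
\[
\MSE(S,\rho)=\sup_{\langle u,v\rangle=\rho}E(\hat\rho-\rho)^2,\hspace{0.4in}
\Lambda_m(k,D)=\inf_{S\ m\text{-sparse}}\ \sup_{|\rho|<1}\ \frac{k\,\MSE(S,\rho)}{(1-\rho^2)^2}.
\]
Formula~\eqref{eq:claim} suggests that $\Lambda_1\le1+o(1)$. The true answer is governed by the function
\[
C(t)=\frac{1+t^2}{(1-t^2)^2}=\frac12\left[\frac1{(1+t)^2}+\frac1{(1-t)^2}\right]=1+3t^2+5t^4+7t^6+\cdots .
\]

\begin{theorem}\label{thm:main}
Fix $m\ge1$.
\begin{enumerate}
\item[(i)] If $m\le4$, $k\ge m$ and $D>m\binom km$, then $\Lambda_m(k,D)=\infty$.
\item[(ii)] Let $k\to\infty$ and $D/k\to\infty$. If $m\ge5$, or if $2\le m\le4$ and $D\le\lfloor k/m\rfloor^m$, then
\[
\Lambda_m(k,D)\to C(1/m)=\frac{m^2(m^2+1)}{(m^2-1)^2}.
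\]
\end{enumerate}
\end{theorem}

Thus, when $D$ grows like $k^\alpha$ for a non-integer $\alpha>1$, the rate $(1-\rho^2)^2/k$ takes exactly $\min\{5,\lceil\alpha\rceil\}$ nonzeros per column. No fixed sparsity reaches the Gaussian constant $1$, and the optimal excess is about $3/m^2$. The lower bounds concern the estimator $\hat\rho$. They do not apply to estimators that use the original norms, such as $1-\|Su-Sv\|^2/2$ for unit vectors.

\section{The Proposed Algorithm}\label{sec:alg}

\subsection{The Procedure}

Fix $m\ge2$ and let $n=\lfloor k/m\rfloor$. The sketch has $m$ blocks of $n$ rows (bins), and any remaining rows are zero.

\begin{itemize}
\item Give each coordinate $i$ an \emph{address} $(\pi_1(i),\dots,\pi_m(i))\in[n]^m$, in one of two ways.
\begin{enumerate}
\item Fixed-length binning: pad $D$ to the smallest multiple $Ln^m\ge D$, and map the coordinates to $[n]^m\times[L]$ by one uniformly random permutation. The first $m$ components form the address. If $D\le n^m$, all addresses are distinct.
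\item Variable-length binning: choose the addresses independently and uniformly.
\end{enumerate}
\item Draw independent random signs $r_{i\ell}$ and independent variables $U_{i\ell}$ uniform on $[-1,1]$. For each $\ell\in[m]$, column $i$ has the entry
\[
\frac{r_{i\ell}\,(1+\eta U_{i\ell})}{\sqrt m},\hspace{0.3in}\eta=k^{-3/5},
\]
in row $\pi_\ell(i)$ of block $\ell$.
\item If $m=2$ and the binning is fixed-length with $D\le n^2$, perform one test. A \emph{rectangle} is a set of four columns with addresses $\{s,s'\}\times\{t,t'\}$, and it occupies four rows. Redraw the whole matrix until the $4\times4$ determinant of every rectangle has absolute value at least $k^{-6}$.
\end{itemize}
The test passes with probability $1-o(1)$. Computing $Su$ takes $O(m)$ operations per nonzero of $u$. The vector $Su$ is normalized as a whole, not block by block.

\subsection{The Choice of the Entries}

\citet{li2023oporp} recommend random signs, whose fourth moment is $s=1$, because any other choice adds $(s-1)A$ to the linearized variance. After scaling, our entries have $s=1+\Theta(\eta^2)$, so this cost is $o(1/k)$.

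Some perturbation is necessary. Suppose $D>k$ and $S$ equals a fixed matrix $S_0$ with probability $p>0$. Choose $u+v$ in the kernel of $S_0$. Then $S_0u=-S_0v$, so $\MSE(S,\rho)\ge p\rho^2$ for all $0<\rho<1$. Hence no discrete distribution attains the rate $(1-\rho^2)^2/k$ uniformly. This includes dense sign matrices and very sparse random projections~\citep{li2006very}. Using a small continuous perturbation to control inverse moments is an idea from smoothed analysis~\citep{spielman2004}.

\section{Theoretical Analysis and Numerical Values}

Replacing $v$ by $-v$ if necessary, we assume $0\le\rho<1$. We write $\sigma=1-\rho^2$ and
\begin{equation}\label{eq:ab}
u=\sqrt{\tfrac{1+\rho}2}\,a+\sqrt{\tfrac{1-\rho}2}\,b,\hspace{0.4in}
v=\sqrt{\tfrac{1+\rho}2}\,a-\sqrt{\tfrac{1-\rho}2}\,b,
\end{equation}
where $a,b$ are orthonormal. Substitution gives $A=\frac{\sigma^2}4\sum_i(a_i^2-b_i^2)^2$. Column $i$ of $S$ is denoted by $S_i$, and $\|\cdot\|$ is the operator norm on matrices.

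\begin{lemma}\label{lem:id}
Let the Gram matrix of $Sa,Sb$ be $I+B$, where $B=\begin{pmatrix}\tau+x&y\\y&\tau-x\end{pmatrix}$. If $Su,Sv\ne0$, put $w=1+\tau+\rho x$, $\xi=x/w$ and $\nu=y/w$. Then
\begin{equation}\label{eq:phi}
\frac{\hat\rho-\rho}\sigma=\phi(B):=\xi+(\rho+\sigma\xi)\,\psi(\nu),\hspace{0.3in}
\psi(\nu)=\frac{(1-\sigma\nu^2)^{-1/2}-1}\sigma .
\end{equation}
Here $|\rho+\sigma\xi|\le1$, and $\sigma\nu^2\le\|B\|^2$ if $\|B\|<1$. Moreover, whenever $Sa\neq0$,
\begin{equation}\label{eq:crude}
|\hat\rho-\rho|\le\sigma\max\big\{1,\ 2\|Sb\|^2/\|Sa\|^2\big\}.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:id}:} By~\eqref{eq:ab}, $\langle Su,Sv\rangle=\rho w+\sigma x$, and $\|Su\|^2,\|Sv\|^2$ equal $w\pm\sqrt\sigma y$. So $\hat\rho=(\rho+\sigma\xi)/\sqrt{1-\sigma\nu^2}$, which gives~\eqref{eq:phi} and $|\rho+\sigma\xi|\le1$. The two squared norms lie in $[1-\|B\|,1+\|B\|]$, and $\sqrt\sigma\nu$ is their difference divided by their sum. This gives the bound on $\nu$.

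For~\eqref{eq:crude}, note that $\hat\rho-\rho\le1-\rho\le\sigma$. Let $T=\frac{1-\rho}{1+\rho}\|Sb\|^2/\|Sa\|^2$. If $T<1$, then $\hat\rho\ge\rho+\sigma\xi=\frac{1-T}{1+T}\ge1-2T$. If $T\ge1$, then $\hat\rho\ge1-2T$ trivially. Hence $\rho-\hat\rho\le2T\le2\sigma\|Sb\|^2/\|Sa\|^2$. \hfill$\qed$

\subsection{The Normalized Estimator of OPORP}

\begin{theorem}\label{thm:example}
In~\eqref{eq:ab}, take $a=(e_1+e_2)/\sqrt2$ and $b=(e_1-e_2)/\sqrt2$, so that $A=0$. For OPORP with random signs and either binning scheme,
\[
E(\hat\rho-\rho)^2=q(1+\rho^2),\hspace{0.3in}Var(\hat\rho)=q(1+\rho^2)-q^2\rho^2,\hspace{0.3in}Var\langle Su,Sv\rangle=q .
\]
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:example}:} If coordinates $1$ and $2$ fall in different bins, both estimators are exact. Otherwise exactly one of $Sa,Sb$ vanishes, each with probability $1/2$. Then $\hat\rho=\pm1$ and $\langle Su,Sv\rangle=\rho\pm1$. \hfill$\qed$

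\vspace{0.1in}

On this pair the mean square error is $C(\rho)$ times the leading term of~\eqref{eq:claim}, and normalization makes the estimate worse.

\subsection{Lower Bounds for All Sparse Sketches}

The next theorem shows that no other choice of entries or hashing avoids this effect.

\begin{theorem}\label{thm:lower}
Fix $m\ge1$ and $0<\rho<1$. For $D\ge2$, every $m$-sparse $S$ satisfies
\[
\MSE(S,\rho)\ \ge\ \frac{(1-\rho^2)^2}k\big(C(\rho/m)-o(1)\big)-\frac{1+\rho^2}D,
\]
where $o(1)\to0$ as $k\to\infty$, uniformly in $D$ and $S$.
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} See Appendix~\ref{app:lower}. \hfill$\qed$

\vspace{0.1in}

For $m=1$ the bound is $(1+\rho^2)(\frac1k-\frac1D)-o(\frac1k)$. This agrees with Theorem~\ref{thm:example}, including the gain from fixed-length binning. Table~\ref{tab} lists some values of the constant.

\begin{table}[h]
\centering
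\caption{The factor $C(\rho/m)$ of Theorem~\ref{thm:lower}, evaluated from its formula.\vspace{0.1in}}\label{tab}
\begin{tabular}{l|ccccc}
\toprule
 & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=5$\\\midrule
$\rho=0.5$ & 2.22 & 1.21 & 1.09 & 1.05 & 1.03\\
$\rho=0.9$ & 50.1 & 1.89 & 1.32 & 1.17 & 1.10\\
$\rho=0.99$ & 5000 & 2.18 & 1.40 & 1.20 & 1.13\\
$\rho\to1$ & $\infty$ & $20/9$ & $45/32$ & $272/225$ & $325/288$\\
\bottomrule
\end{tabular}
\end{table}

A second obstruction appears when $\rho\to1$ with $k$ fixed. Near a kernel vector of $S$, the squared relative error grows like $\|Su\|^{-4}$. This singularity is not integrable on a sphere of dimension four or less.

\begin{theorem}\label{thm:five}
Let $m\le4$, $k\ge m$ and $D>m\binom km$. For every $m$-sparse $S$ there is $c>0$ such that, for all $\rho$ close enough to $1$,
\[
\MSE(S,\rho)\ \ge\ \begin{cases}c\,(1-\rho)^{m/2} & \text{if } m\le3,\\ c\,(1-\rho)^2\log\frac1{1-\rho} & \text{if } m=4.\end{cases}
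\]
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:five}:} See Appendix~\ref{app:five}. \hfill$\qed$

\subsection{The Matching Upper Bound}

Let $z_i=(a_i,b_i)^\top$ and $p_i=\|z_i\|^2$, so that $\sum_iz_iz_i^\top=I$ and $\sum_ip_i=2$. When columns $i$ and $j$ share one row, the Gram matrix changes by about $\pm B_{ij}/m$, where $B_{ij}=z_iz_j^\top+z_jz_i^\top$. This change is not small, so we bound its effect without linearizing. Put
\[
x_{ij}=a_ia_j-b_ib_j,\hspace{0.25in}h_{ij}=(1+\rho)a_ia_j+(1-\rho)b_ib_j,\hspace{0.25in}
\kappa_{ij}=\frac{p_i^2p_j^2+h_{ij}^4}2,\hspace{0.25in}\mu=\max_ip_i .
\]

\begin{lemma}\label{lem:collision}
For every integer $m\ge2$ and all $i<j$,
\begin{equation}\label{eq:pointwise}
\frac{\phi(B_{ij}/m)^2+\phi(-B_{ij}/m)^2}2\ \le\ \frac{x_{ij}^2+(C(1/m)-1)\,\kappa_{ij}}{m^2}.
\end{equation}
Furthermore, $\sum_{i<j}x_{ij}^2=1-2A/\sigma^2$ and $\sum_{i<j}\kappa_{ij}\le\min\{1,17\mu^2\}$.
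\end{lemma}
\noindent\textbf{Proof of Lemma~\ref{lem:collision}:} See Appendix~\ref{app:collision}. \hfill$\qed$

\vspace{0.1in}

The pair of Theorem~\ref{thm:example} gives equality throughout. It is therefore a worst pair for single collisions. The next theorem shows that all other nonlinear effects are of lower order.

\begin{theorem}\label{thm:upper}
Let $S$ be the sketch of Section~\ref{sec:alg}. Assume either that $m\ge5$, or that $2\le m\le4$, $D\le n^m$ and the binning is fixed-length. Then
\begin{equation}\label{eq:upper}
E(\hat\rho-\rho)^2\ \le\ \frac{(1-\rho^2)^2-2A}k+\frac{(1-\rho^2)^2}k\Big[\big(C(1/m)-1\big)\min\{1,17\mu^2\}+o(1)\Big],
\end{equation}
where $o(1)\to0$ as $k\to\infty$ with $m$ fixed, uniformly in $D$, $u$ and $v$.
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:upper}:} See Appendix~\ref{app:upper}. \hfill$\qed$

\vspace{0.1in}

The first term is the formula of~\citet{li2023oporp} with $q=1/k$. The second is the cost of sparsity. It is negligible when $\mu$, the largest leverage score of the plane spanned by $u$ and $v$, is small.

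\vspace{0.1in}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:} Part (i) follows from Theorem~\ref{thm:five}. In part (ii), Theorem~\ref{thm:upper} gives $\limsup\Lambda_m\le C(1/m)$. Theorem~\ref{thm:lower} gives $\liminf\Lambda_m\ge C(\rho/m)$ for every $0<\rho<1$, and we let $\rho\to1$. \hfill$\qed$

\subsection{The Normalized Estimator with Pure Signs}

The same analysis applies to the standard block construction. Its error has a floor of order $k^{-m}$.

\begin{theorem}\label{thm:signs}
Let $m\ge2$, and use variable-length binning with $\eta=0$. For every $D$, the bound~\eqref{eq:upper} holds with $4(8/n)^m$ added to its right side. Conversely, $\MSE(S,\rho)\ge(2n)^{-m}$ for all $0\le\rho<1$.
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:signs}:} See Appendix~\ref{app:upper}. \hfill$\qed$

\section{Conclusion}

The rate $(1-\rho^2)^2/k$ cannot be guaranteed by normalizing OPORP, or any other compressing sketch with one nonzero per column. It can be guaranteed with one permutation and five perturbed sign vectors, and with fewer when $D$ is at most a small power of $k$. The optimal constant is $m^2(m^2+1)/(m^2-1)^2$, and pairs supported on two coordinates are extremal.

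Two constants remain undetermined. For a single fixed $\rho$ and $m\ge2$, we place the optimal constant only between $C(\rho/m)$ and $C(1/m)$. When $D/k$ is bounded, our upper bound holds but is not shown to be tight. We have also made no attempt to optimize the $o(1)$ terms.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since $\sigma^2C(\rho/m)\le\sigma^2C(\rho)=1+\rho^2$, we may assume $\MSE(S,\rho)\le2/k$. Fix $\varepsilon\in(0,1)$, and let $\zeta>0$ be small in terms of $\varepsilon$ and $\rho$. Let $g_{ij}$ be the cosine of $S_i$ and $S_j$. Define
\[
J=\big\{j:\ S_1,S_j\ne0\ \text{ and }\ |\log(\|S_j\|/\|S_1\|)|\le\zeta\big\}.
\]

\noindent\textbf{Step 1: most columns lie in $J$.} For $j\ne1$, consider the two pairs $u=e_1$, $v=\rho e_1\pm\sqrt\sigma e_j$, with estimates $\hat\rho_\pm$. If both estimates lie in $(0,1)$, then $S_1$ and $S_j$ are linearly independent, and
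\[
\frac{\hat\rho_\pm}{\sqrt{1-\hat\rho_\pm^2}}=\frac1{\sqrt{1-g_{1j}^2}}\left(\frac\rho{\sqrt\sigma}\frac{\|S_1\|}{\|S_j\|}\pm g_{1j}\right).
\]
As $\hat\rho_\pm\to\rho$, the difference of these equations forces $g_{1j}\to0$. Their sum then forces $\|S_1\|/\|S_j\|\to1$. So there is $\zeta'=\zeta'(\zeta,\rho)>0$ such that $\max_\pm|\hat\rho_\pm-\rho|\le\zeta'$ implies $1,j\in J$. By Markov's inequality, every index lies in $J$ with probability $1-O(1/k)$. Hence $E|J|^2\ge(1-O(1/k))D^2$, with a constant depending on $\zeta$ and $\rho$.

\vspace{0.1in}
\noindent\textbf{Step 2: the error on two coordinates.} For $i\ne j$, consider the two pairs~\eqref{eq:ab} with $a=(e_i\pm e_j)/\sqrt2$ and $b=(e_i\mp e_j)/\sqrt2$. Suppose $i,j\in J$, and rescale $S$ so that $\|S_i\|^2+\|S_j\|^2=2$. In Lemma~\ref{lem:id} we then have
\[
\tau=0,\hspace{0.3in}y=\tfrac12(\|S_i\|^2-\|S_j\|^2)\in[-2\zeta,2\zeta],\hspace{0.3in}x=\pm g_{ij}\sqrt{1-y^2}.
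\]
Write the resulting value of $\phi$ as $F(\pm g_{ij},y)$. Since $w\ge1-\rho$, the function $F(g,y)$ is smooth for $|g|\le1$ and $|y|\le(1-\rho)/2$. Also $F(g,0)=g/(1+\rho g)$. We claim that, for small $\zeta$,
\begin{equation}\label{eq:F}
\tfrac12\big[F(g,y)^2+F(-g,y)^2\big]\ge(1-\varepsilon)\,g^2C(\rho g)\hspace{0.3in}(|g|\le1,\ |y|\le2\zeta).
\end{equation}
The left side is at least $\frac14[F(g,y)-F(-g,y)]^2$, and $\partial_gF(0,0)=1$. So the mean value theorem gives~\eqref{eq:F} for $|g|,|y|\le g_0$, for some $g_0=g_0(\varepsilon,\rho)>0$. For $|g|\ge g_0$ it follows by uniform continuity, because at $y=0$ the left side equals $g^2C(\rho g)\ge g_0^2$.

\vspace{0.1in}
\noindent\textbf{Step 3: sparsity bounds every even moment.} We adapt the tensor argument behind the bounds of~\citet{welch1974}. Let $\bar S_i=S_i/\|S_i\|$ and let $\ell\ge1$ be an integer. An $m$-sparse unit vector satisfies $\sum_t\bar S_{ti}^{2\ell}\ge m^{1-\ell}$. Keeping only the diagonal entries of a tensor, and then using Cauchy--Schwarz, we get
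\[
\sum_{i,j\in J}g_{ij}^{2\ell}=\Big\|\sum_{i\in J}\bar S_i^{\otimes2\ell}\Big\|_2^2\ \ge\ \sum_{t=1}^k\Big(\sum_{i\in J}\bar S_{ti}^{2\ell}\Big)^2\ \ge\ \frac{|J|^2m^{2-2\ell}}k .
\]
Multiply by $(2\ell-1)\rho^{2\ell-2}$, sum over $\ell$, and remove the terms $i=j$:
\[
\sum_{i\ne j\in J}g_{ij}^2\,C(\rho g_{ij})\ \ge\ \frac{|J|^2}kC(\rho/m)-D\,C(\rho).
\]
The test pairs of Step 2 do not depend on $S$. Summing their errors over all $i\ne j$ and using~\eqref{eq:F} gives
\[
\frac{D^2\,\MSE(S,\rho)}{\sigma^2}\ \ge\ (1-\varepsilon)\frac{E|J|^2}kC(\rho/m)-D\,C(\rho).
\]
Since $\varepsilon$ is arbitrary, Step 1 completes the proof. \hfill$\qed$

\section{Proof of Theorem~\ref{thm:five}}\label{app:five}

Write $\rho=\cos\theta$ with $\theta$ small, so that $1-\rho\sim\theta^2/2$. It suffices to bound the error on a random pair at angle $\theta$, drawn independently of $S$. Constants here may depend on $D$ and on the law of $S$.

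Suppose first that $S$ has rank at most one with positive probability. For such a realization, a uniformly random pair has $\hat\rho\le0$ with probability at least $\theta/\pi$. So $\MSE(S,\rho)\ge c\,\theta$, which is enough.

Now suppose the rank is almost surely at least two. Since $D>m\binom km$, some $m+1$ columns always lie within the same $m$ rows and are linearly dependent. Hence there are a fixed set $J$ of size $m+1$ and a number $\lambda>0$ for which the following event has positive probability: the columns in $J$ are dependent, and the second singular value of $S$ is at least $\lambda\|S\|$. Fix a realization in this event, scaled so that $\|S\|=1$. Let $u_0\in\R^J$ be a unit vector with $Su_0=0$.

Draw $u$ uniformly from the unit sphere of $\R^J$. Draw $f$ uniformly from the unit vectors of $\R^D$ orthogonal to $u$, and let $v=u\cos\theta+f\sin\theta$. Let $\Pi$ be the projection onto $(Su)^\perp$. We have $\|Sv\|\le\|u-u_0\|+\theta$ and $1-\hat\rho^2=\|\Pi Sv\|^2/\|Sv\|^2$. Therefore
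\[
1-\hat\rho\ \ge\ \frac{1-\hat\rho^2}2\ \ge\ \frac{\sin^2\theta\ \|\Pi Sf\|^2}{2(\|u-u_0\|+\theta)^2}.
\]
This also holds if $Su$ or $Sv$ vanishes, because the right side is at most $1/2$. Since $\Pi Su=0$, we have $E_f\|\Pi Sf\|^2=\|\Pi S\|_F^2/(D-1)\ge\lambda^2/D$. The sphere of $\R^J$ has dimension $m$, so Jensen's inequality in $f$ gives
\[
E_{u,f}(1-\hat\rho)^2\ \ge\ c\,\theta^4\int_0^1\frac{t^{m-1}\,dt}{(t+\theta)^4}.
\]
The right side has order $\theta^m$ for $m\le3$ and order $\theta^4\log(1/\theta)$ for $m=4$. Finally, $(\hat\rho-\rho)^2\ge\frac12(1-\hat\rho)^2-(1-\rho)^2$, and the last term is $O(\theta^4)$. \hfill$\qed$

\section{Proof of Lemma~\ref{lem:collision}}\label{app:collision}

\noindent\textbf{The two sums.} By orthonormality, $\sum_{i,j}x_{ij}^2=2$. Also $\sum_ix_{ii}^2=4A/\sigma^2$. This gives the first sum.

For the second, we use the following fact: if $t_i\ge0$ and $\sum_it_i=2$, then $\sum_{i<j}t_i^2t_j^2\le1$. Indeed, if there are at least three terms, merge the two smallest, $t$ and $t'$. The sum changes by $tt'(2Q-tt')\ge0$, where $Q$ is the sum of squares of the other terms. For two terms the fact is the AM--GM inequality.

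Apply the fact to $t_i=p_i$, to $t_i=2a_i^2$ and to $t_i=2b_i^2$. Since $h_{ij}$ is a fixed convex combination of $2a_ia_j$ and $2b_ib_j$, we obtain $\sum_{i<j}\kappa_{ij}\le1$. Also $h_{ij}^2\le4p_ip_j$, so $\sum_{i<j}\kappa_{ij}\le\frac{17}4(\sum_ip_i^2)^2\le17\mu^2$.

\vspace{0.1in}
\noindent\textbf{Reduction of~\eqref{eq:pointwise}.} Let $\epsilon=1/m$. Write $B=\pm B_{ij}$ in the coordinates $\tau,x,y$ of Lemma~\ref{lem:id}, with the sign chosen so that $x\ge0$. Put $R=\sqrt{x^2+y^2}$ and $h=\tau+\rho x$. Then $x=|x_{ij}|$, $|h|=|h_{ij}|$, $R^2=p_ip_j$ and $|\tau|=|\langle z_i,z_j\rangle|$. We may assume $R>0$. The eigenvalues of $B$ are $\tau\pm R$, and $\pm B\preceq z_iz_i^\top+z_jz_j^\top\preceq I$. Hence
\begin{equation}\label{eq:tau}
|\tau|\le\min\{R,1-R\},\hspace{0.4in}|h|\le1 .
\end{equation}
Let $w_\pm=1\pm\epsilon h$, $\xi_\pm=\epsilon x/w_\pm$ and $\psi_\pm=\psi(\epsilon y/w_\pm)$. Then $\phi(\pm\epsilon B)=\pm\xi_\pm+(\rho\pm\sigma\xi_\pm)\psi_\pm$ with $|\rho\pm\sigma\xi_\pm|\le1$. Squaring and averaging, the left side of~\eqref{eq:pointwise} is at most $\epsilon^2x^2C(\epsilon h)+T_1+T_2$, where
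\[
T_1=\sum_\pm\psi_\pm\big(\sigma\xi_\pm^2+\tfrac12\psi_\pm\big),\hspace{0.4in}T_2=\rho\,(\xi_+\psi_+-\xi_-\psi_-).
\]
Let $\beta=(C(\epsilon)-1)/\epsilon^2=3+5\epsilon^2+7\epsilon^4+\cdots$. We will prove
\begin{equation}\label{eq:goal}
T_1+T_2\le\beta\epsilon^4y^2\big(x^2+y^2/2\big).
\end{equation}
This implies~\eqref{eq:pointwise}, because $C(\epsilon h)\le1+\beta\epsilon^2h^2$ and
\[
x^2h^2+x^2y^2+\frac{y^4}2\le\frac{h^4+x^4+2x^2y^2+y^4}2=\frac{h^4+R^4}2=\kappa_{ij}.
\]

By Lemma~\ref{lem:id}, both arguments $\nu=\epsilon y/w_\pm$ satisfy $\sigma\nu^2\le1/4$. The ratios $\psi(\nu)/\nu^2$ and $\psi'(\nu)/\nu=(1-\sigma\nu^2)^{-3/2}$ increase with $\sigma\nu^2$. Evaluating them at $1/4$ gives, on this range,
\[
\psi(\nu)\le\tfrac58\nu^2,\hspace{0.4in}\psi(\nu)+\nu\psi'(\nu)\le2.2\,\nu^2 .
\]
With $W=w_+^{-4}+w_-^{-4}$, the first inequality yields
\begin{equation}\label{eq:T1}
T_1\le\tfrac58\,W\epsilon^4y^2\big(\sigma x^2+\tfrac5{16}y^2\big).
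\end{equation}

\noindent\textbf{Case $h\ge0$.} Here $w_+\ge1\ge w_-$, so $T_2\le0$. Let $t=\rho x/R\in[0,\rho]$. Then $\sigma\le1-t^2$ and $\sigma x^2+y^2=(1-t^2)R^2$, so
\[
\sigma x^2+\tfrac5{16}y^2=\tfrac{11}{16}\sigma x^2+\tfrac5{16}(1-t^2)R^2\le(1-t^2)\big(x^2+\tfrac5{16}y^2\big).
\]
By~\eqref{eq:tau}, $h=\tau+tR\le(1+t)/2$. We also use $(2-t)^2\ge3(1-t^2)$.
\begin{itemize}
\item If $m\ge3$, then $w_-^2\ge1-2\epsilon h\ge(2-t)/3$. Hence $(1-t^2)W\le4$, and $\frac58\cdot4<3\le\beta$.
\item If $m=2$, then $w_-^2\ge(3-t)^2/16\ge(2-t)/4$. Hence $(1-t^2)W\le\frac{19}3$, and $\frac58\cdot\frac{19}3<\frac{44}9=\beta$.
\end{itemize}
In both cases~\eqref{eq:T1} gives~\eqref{eq:goal}.

\vspace{0.1in}
\noindent\textbf{Case $h<0$.} By~\eqref{eq:tau}, $|h|\le\min\{1/2,\,R-\rho x\}$. Therefore
\[
W\le(1-\epsilon/2)^{-4}+(1+\epsilon/2)^{-4}\le2+6.3\,\epsilon^2 .
\]
The last step holds at $\epsilon=0$ and $\epsilon=1/2$, and in between by convexity in $\epsilon^2$. Writing $\nu=\epsilon y/w$, we have
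\[
T_2=\rho\int_{w_+}^{w_-}\frac{\epsilon x}{w^2}\big(\psi(\nu)+\nu\psi'(\nu)\big)dw
\le2.2\,\rho\,\epsilon^3xy^2\int_{w_+}^{w_-}\frac{dw}{w^4}\le2.2\,W\epsilon^4y^2\,\rho x|h| ,
\]
where the last step bounds the integral of a convex function by a trapezoid. Next, $\rho x|h|\le\rho x(R-\rho x)\le R^2/5+\rho^2x^2/4$. Adding~\eqref{eq:T1},
\[
T_1+T_2\le W\epsilon^4y^2\big(0.625\,\sigma x^2+0.55\,\rho^2x^2+0.44\,R^2+0.2\,y^2\big)\le1.28\,W\epsilon^4y^2\big(x^2+y^2/2\big).
\]
Finally, $\beta-1.28W\ge0.44-3.064\,\epsilon^2+7\epsilon^4>0$, since this quadratic in $\epsilon^2$ has negative discriminant. This proves~\eqref{eq:goal}. \hfill$\qed$

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:signs}}\label{app:upper}

Throughout, $m\ge2$ is fixed and $k$ is large. Implied constants depend only on $m$ and on any fixed exponent that appears. Probabilities refer to a single draw of $S$, before any redrawing. We use two published facts.
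\begin{itemize}
\item Hypercontractivity~\citep[Theorem~9.21]{odonnell2014}: a polynomial $f$ of degree at most two in independent signs satisfies $\|f\|_{L^s}\le(s-1)\|f\|_{L^2}$ for $s\ge2$.
\item Cube slicing~\citep{ball1986}: if the $U_i$ are independent and uniform on $[-1,1]$, then $\sum_ic_iU_i$ has density at most $1/(\sqrt2\|c\|)$.
\end{itemize}

Let $\mathcal T$ be the event that the test of Section~\ref{sec:alg} passes, or the sure event when there is no test. The determinant of a rectangle is a sum of two signed products of four entries, with no entry in common. It is thus an affine function of any one of its variables $U_{i\ell}$, with slope of order $\eta$. There are at most $k^4$ rectangles, so $P(\mathcal T^c)=O(k^4k^{-6}/\eta)=o(1)$.

\subsection{Heavy and Light Coordinates}

We separate large from small coordinates, as is usual in analyses of hashing. Let $d\in\{1,2\}$, and let $z_i\in\R^d$ satisfy $\sum_iz_iz_i^\top=I$. Put $p_i=\|z_i\|^2$, $\delta=k^{-1/100}$ and $H=\{i:p_i>\delta\}$, so that $|H|\le2/\delta$. With $B_{ij}$ as before, define
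\[
\Delta=\sum_{i,j}\langle S_i,S_j\rangle z_iz_j^\top-I=\Delta_0+\sum_{i<j}\langle S_i,S_j\rangle B_{ij},\hspace{0.4in}
\Delta_H=\sum_{i<j\in H}\langle S_i,S_j\rangle B_{ij}.
\]
Here $\Delta_0=\sum_i(\|S_i\|^2-1)z_iz_i^\top$ has norm at most $3\eta$. Let $N$, the number of heavy collisions, be $m|H|$ minus the number of rows occupied by the columns in $H$.

\begin{lemma}\label{lem:split}
The following hold for both binning schemes, every $D$, and $0\le\eta\le k^{-3/5}$.
\begin{enumerate}
\item[(a)] $E\|\Delta\|^2+E\|\Delta_H\|^2=O(1/k)$, and $E\|\Delta\|^M=O(1)$ for every fixed $M$.
\item[(b)] $P(\|\Delta-\Delta_H\|>\delta^{1/4})=O(k^{-M})$ for every fixed $M$.
\item[(c)] $P(N\ge j)=O((\delta^{-2}/k)^j)$ for every fixed $j$. For any two given heavy columns, the probability that $N=1$ and these two share a row is $(1+O(\delta^{-2}/k))\,m/n$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:split}:} In both schemes, $t$ given coordinates all fall in a given bin with probability at most $n^{-t}$. Condition on the addresses and on the $U_{i\ell}$. Each entry of $\Delta-\Delta_0$ or of $\Delta_H$ is then a quadratic polynomial in the signs, with second moment
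\begin{equation}\label{eq:condvar}
O\Big(\sum_{\ell}\sum_{i<j}p_ip_j\,\ind\{\pi_\ell(i)=\pi_\ell(j)\}\Big).
\end{equation}
This is always $O(1)$ and has mean $O(1/k)$. Together with hypercontractivity and $\eta^2=o(1/k)$, this gives (a).

For $\Delta-\Delta_0-\Delta_H$, the sum~\eqref{eq:condvar} runs over pairs with at least one index outside $H$. It is therefore $O(V)$, where $V$ is the maximum over bins of the total weight $p_i$ of the indices $i\notin H$ in the bin. Expand the $s$-th power of this weight for one bin, and group equal indices. Each group of size $j$ contributes a factor of at most $2\delta^{j-1}/n$. Since $2/n\le\delta$, the $s$-th moment is $O(\delta^{s-1}/n)$. Summing over bins gives $EV^s=O(\delta^{s-1})$. Note that $3\eta\le\delta^{1/4}/2$. By hypercontractivity and Markov's inequality for the $2s$-th moment, the probability in (b) is $O(\delta^{s/2-1})$. Now take $s$ large.

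For (c), first take independent addresses and reveal the $m|H|$ values $\pi_\ell(i)$ one by one. Each hits an occupied row with probability at most $|H|/n$, so $P(N\ge j)\le(m|H|^2/n)^j$. Two given columns collide in a given block with probability $1/n$. Given this, a further collision has probability $O(|H|^2/n)$. Under fixed-length binning, the positions of the heavy coordinates in $[n]^m\times[L]$ are independent uniform positions conditioned on being distinct. That condition has probability $1-O(|H|^2/n^m)$ and is implied by $N\le1$. So both estimates carry over. \hfill$\qed$

\subsection{Small Denominators}

\begin{lemma}\label{lem:small}
Under the assumptions of Theorem~\ref{thm:upper}, there is $c_0=c_0(m)>0$ such that, for all unit vectors $a$ and all $0<t\le c_0$,
\[
P\big(\|Sa\|\le t,\ \mathcal T\big)=O\big(k^{-1.2}\,t^{4.002}\big).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:small}:} We prove two bounds. The first uses four rows and is strong in $k$. The second uses five rows and is strong in $t$.

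Call a nonempty set of columns \emph{closed} if every row it occupies is occupied by at least two of its columns. A closed set has at least two columns. If addresses are distinct it has at least four, because two or three columns forming a closed set must agree in every block. A set with no closed subset contains a triangular square submatrix with nonzero diagonal, found by repeatedly removing a column that has a row to itself. All nonzero entries are close to $\pm1/\sqrt m$. So if such a set has at most six columns, its least singular value is at least $2c_0$, for some constant $0<c_0\le1/4$.

\vspace{0.1in}
\noindent\textbf{Four rows.} Apply Lemma~\ref{lem:split} with $d=1$ and $z_i=a_i$. A closed set of $j$ heavy columns occupies at most $mj/2$ rows, so it forces $N\ge mj/2\ge4$. Here we use $j\ge2$ for $m\ge5$, and $j\ge4$ for $m\le4$.

Suppose $N\le3$. Then $H$ has no closed subset, and at most six heavy columns share a row with another heavy column. Hence $\|Sa_H\|\ge2c_0\|a_H\|$, where $a_H$ is the restriction of $a$ to $H$. If also $|\Delta-\Delta_H|\le\delta^{1/4}$, then
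\[
\|Sa\|^2=1+\Delta\ \ge\ \|Sa_H\|^2+\|a-a_H\|^2-3\eta-\delta^{1/4}\ >\ c_0^2 .
\]

Suppose instead $N\ge4$. This event depends only on the addresses. The heavy columns then occupy at least four rows: this is clear for $m\ge4$, and for $m\le3$, distinct addresses within three rows would give $N\le1$. Pick one heavy entry in each of four rows, and condition on everything except their variables $U_{i\ell}$. The four coordinates of $Sa$ are independent and uniform on intervals of length at least $2\eta\sqrt{\delta/m}$. By Lemma~\ref{lem:split}(b,c), for $t\le c_0$,
\begin{equation}\label{eq:four}
P(\|Sa\|\le t)=O\big(\delta^{-8}k^{-4}\cdot\delta^{-2}\eta^{-4}t^4+k^{-600}\big)=O\big(k^{-1.5}t^4+k^{-600}\big).
\end{equation}

\noindent\textbf{Five rows.} We claim that, for all $t>0$,
\begin{equation}\label{eq:fiverows}
P(\|Sa\|\le t,\ \mathcal T)=O(k^{60}t^5).
\end{equation}
Condition on the addresses and signs, which makes the coordinates of $Sa$ independent.

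Let $m\ge5$. Each block has a bin in which $\sum a_i^2\ge1/n$. By cube slicing, the corresponding coordinate of $Sa$ has density at most $\sqrt k/\eta$. Five blocks give~\eqref{eq:fiverows}.

Let $m\le4$, so that $D\le k^4$ and addresses are distinct. A set of columns within four rows either has at most three members, or is a rectangle with $m=2$. On $\mathcal T$, its least singular value is therefore at least $\gamma=k^{-7}$. Let $J=\{i:|a_i|>\gamma/(8D)\}$. If the columns in $J$ occupy at most four rows, then on $\mathcal T$
\[
\|Sa\|\ge\gamma\|a_J\|-2\sum_{i\notin J}|a_i|\ge\gamma/4 .
\]
In that case the event is empty for $t<\gamma/4$, and the bound is trivial for larger $t$. If they occupy at least five rows, then five coordinates of $Sa$ have density $O(D/(\eta\gamma))=O(k^{12})$. This proves~\eqref{eq:fiverows}.

\vspace{0.1in}
For $t\ge k^{-130}$, the bound~\eqref{eq:four} is $O(k^{-1.5}t^4)=O(k^{-1.24}t^{4.002})$. For $t<k^{-130}$, the bound~\eqref{eq:fiverows} is $O(k^{-5}t^{4.5})$. \hfill$\qed$

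\subsection{Completing the Proofs}

Now take $d=2$ and $z_i=(a_i,b_i)^\top$, so that $I+\Delta$ is the Gram matrix of $Sa,Sb$. Let $Z=(\hat\rho-\rho)/\sigma$ and
\[
\mathcal G=\big\{N\le1,\ \|\Delta-\Delta_H\|\le\delta^{1/4}\big\}.
\]

\noindent\textbf{Step 1: at most one heavy collision.} When $N\le1$, we have $\|\Delta_H\|\le(1+\eta)^2/m$. So on $\mathcal G$, both $\Delta$ and $\Delta_H$ have norm at most $3/4$.

On the ball $\|B\|\le3/4$, we have $w\ge1/4$ and $\sigma\nu^2\le9/16$. Also $\psi(\nu)=\int_0^\nu t(1-\sigma t^2)^{-3/2}dt$. Hence $\phi$ is smooth jointly in $B$ and $\rho\in[0,1]$, and $\phi(B)=x(B)+O(\|B\|^2)$, where $x(B)=(B_{11}-B_{22})/2$. The function $\Psi=\phi^2-x^2$ therefore has gradient $O(\|B\|^2)$, uniformly in $\rho$. By Lemma~\ref{lem:split}(a,b),
\[
E[Z^2\ind_{\mathcal G}]\le E\,x(\Delta)^2+E\big[\Psi(\Delta_H)\ind\{N\le1\}\big]+O(\delta^{1/4}/k).
\]
Distinct products of signs are orthogonal, so
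\[
E\,x(\Delta)^2\le9\eta^2+\frac{(1+\eta)^4}{mn}\sum_{i<j}x_{ij}^2=\frac{1-2A/\sigma^2+o(1)}k .
\]
If $N=0$, then $\Psi(\Delta_H)=0$. If $N=1$ and columns $i,j$ share a row, then $\Delta_H=\pm(1+O(\eta))B_{ij}/m$ with a uniform sign. Lemma~\ref{lem:split}(c) and Lemma~\ref{lem:collision} give
\begin{align*}
E\big[\Psi(\Delta_H)\ind\{N\le1\}\big]&=\frac mn\sum_{i<j\in H}\frac{\Psi(B_{ij}/m)+\Psi(-B_{ij}/m)}2+O\Big(\frac{\delta^{-2}}k\Big(\eta+\frac{\delta^{-2}}k\Big)\Big)\\
&\le\frac{(C(1/m)-1)\min\{1,17\mu^2\}+o(1)}k .
\end{align*}
So $\sigma^2E[Z^2\ind_{\mathcal G}]$ is at most the right side of~\eqref{eq:upper}.

\vspace{0.1in}
\noindent\textbf{Step 2: the event $\mathcal G^c$ with $\|Sa\|\ge c_0$.} By~\eqref{eq:crude}, $Z^2=O(1+\|\Delta\|^2)$ on this event. Lemma~\ref{lem:split} gives $P(\mathcal G^c)=O(k^{-1.96})$ and $E\|\Delta\|^8=O(1)$. By H\"older's inequality, the contribution to $EZ^2$ is $O(P(\mathcal G^c)^{3/4})=o(1/k)$.

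\vspace{0.1in}
\noindent\textbf{Step 3: the event $\mathcal F=\{\|Sa\|<c_0\}\cap\mathcal T$.} Integrating the bound of Lemma~\ref{lem:small} gives $E[\|Sa\|^{-4.001}\ind_{\mathcal F}]=O(k^{-1.2})$. By~\eqref{eq:crude}, $Z^2=O\big((1+\|\Delta\|^2)\|Sa\|^{-4}\big)$ on $\mathcal F$. All fixed moments of $\|\Delta\|$ are bounded, so H\"older's inequality gives
\[
E[Z^2\ind_{\mathcal F}]=O\big(k^{-1.2\cdot4/4.001}\big)=o(1/k).
\]

The three events cover $\mathcal T$. The mean square error of the final sketch is $\sigma^2E[Z^2\ind_{\mathcal T}]/P(\mathcal T)$, and $P(\mathcal T)=1-o(1)$. This proves Theorem~\ref{thm:upper}. \hfill$\qed$

\vspace{0.15in}

For Theorem~\ref{thm:signs}, note that Steps 1 and 2 hold for $\eta=0$, for every $D$, and for any constant $c_0>0$. Take $c_0^2=1/(2m)$, and let $S^{(\ell)}$ be block $\ell$ of $S$. The variables $m\|S^{(\ell)}a\|^2$ are independent, with mean $1$ and variance at most $2/n$. If $\|Sa\|<c_0$, all $m$ of them are below $1/2$. By Chebyshev's inequality this has probability at most $(8/n)^m$. On that event we use $(\hat\rho-\rho)^2\le4$, which gives the upper bound.

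For the converse, take the pair of Theorem~\ref{thm:example}. With probability $(2n)^{-m}$ we have $S_1=-S_2$, and then $\hat\rho=-1$. \hfill$\qed$

\begin{thebibliography}{99}

\bibitem[Anderson(2003)]{anderson2003}
Theodore~W. Anderson.
\newblock \emph{An Introduction to Multivariate Statistical Analysis}.
\newblock Wiley, third edition, 2003.

\bibitem[Ball(1986)]{ball1986}
Keith Ball.
\newblock Cube slicing in $\mathbb{R}^n$.
\newblock \emph{Proc. Amer. Math. Soc.}, 97(3):465--473, 1986.

\bibitem[Beretta et~al.(2026)]{beretta2026}
Lorenzo Beretta, Simone Bombari, Margalit Glasgow, Raphael~Arkady Meyer, Kijun Shin, and David~P. Woodruff.
\newblock Optimal injectivity of the {SparseStack}.
\newblock \emph{arXiv:2611.12867}, 2026.

\bibitem[Charikar et~al.(2004)]{charikar2004}
Moses Charikar, Kevin Chen, and Martin Farach-Colton.
\newblock Finding frequent items in data streams.
\newblock \emph{Theor. Comput. Sci.}, 312(1):3--15, 2004.

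\bibitem[Freksen et~al.(2018)]{freksen2018}
Casper~B. Freksen, Lior Kamma, and Kasper~Green Larsen.
\newblock Fully understanding the hashing trick.
\newblock In \emph{NeurIPS}, 2018.

\bibitem[Heidary(2026)]{heidary2026}
Diar Heidary.
\newblock {SparseStack} is an optimal oblivious subspace embedding.
\newblock \emph{arXiv:2609.02978}, 2026.

\bibitem[Jagadeesan(2019)]{jagadeesan2019}
Meena Jagadeesan.
\newblock Understanding sparse {JL} for feature hashing.
\newblock In \emph{NeurIPS}, 2019.

\bibitem[Kane and Nelson(2014)]{kane2014}
Daniel~M. Kane and Jelani Nelson.
\newblock Sparser {J}ohnson--{L}indenstrauss transforms.
\newblock \emph{J. ACM}, 61(1):4:1--4:23, 2014.

\bibitem[Larsen et~al.(2021)]{larsen2021}
Kasper~Green Larsen, Rasmus Pagh, and Jakub T\v{e}tek.
\newblock {CountSketches}, feature hashing and the median of three.
\newblock In \emph{ICML}, 2021.

\bibitem[Li and Li(2023)]{li2023oporp}
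Ping Li and Xiaoyun Li.
\newblock {OPORP}: One permutation + one random projection.
\newblock \emph{arXiv:2302.03505}, 2023.

\bibitem[Li et~al.(2006)]{li2006very}
Ping Li, Trevor~J. Hastie, and Kenneth~W. Church.
\newblock Very sparse random projections.
\newblock In \emph{KDD}, pages 287--296, 2006.

\bibitem[Nelson and Nguyen(2013)]{nelson2013}
Jelani Nelson and Huy~L. Nguyen.
\newblock Sparsity lower bounds for dimensionality reducing maps.
\newblock In \emph{STOC}, 2013.

\bibitem[O'Donnell(2014)]{odonnell2014}
Ryan O'Donnell.
\newblock \emph{Analysis of Boolean Functions}.
\newblock Cambridge University Press, 2014.

\bibitem[Spielman and Teng(2004)]{spielman2004}
Daniel~A. Spielman and Shang-Hua Teng.
\newblock Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time.
\newblock \emph{J. ACM}, 51(3):385--463, 2004.

\bibitem[Tadi\'c et~al.(2024)]{tadic2024}
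Tvrtko Tadi\'c, Cassiano Becker, and Jennifer Neville.
\newblock Node similarities under random projections: Limits and pathological cases.
\newblock \emph{arXiv preprint}, 2024.

\bibitem[Weinberger et~al.(2009)]{weinberger2009}
Kilian~Q. Weinberger, Anirban Dasgupta, John Langford, Alexander~J. Smola, and Josh Attenberg.
\newblock Feature hashing for large scale multitask learning.
\newblock In \emph{ICML}, pages 1113--1120, 2009.

\bibitem[Welch(1974)]{welch1974}
Lloyd~R. Welch.
\newblock Lower bounds on the maximum cross correlation of signals.
\newblock \emph{IEEE Trans. Inf. Theory}, 20(3):397--399, 1974.

\end{thebibliography}

\end{document}
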